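# On the Cost of the Regularization Path of CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast solvers for canonical correlation analysis (CCA) take the ridge parameters as given, although these have to be tuned. For ridge regression, one Krylov iteration delivers the solutions for all parameter values at once. We determine what the same task costs for $k$-CCA. With $p\in\{1,2\}$ ridge parameters, condition number $\kappa$ and relative error $\epsilon$, the whole regularization path takes $\tilde\Theta(k\sqrt\kappa\,\epsilon^{-(p+1)/2})$ matrix-vector products. The upper bound comes from an adaptive algorithm that needs about the square root of the number of solves of a grid search. The lower bound holds for all adaptive randomized algorithms. For $k=1$ it holds, up to logarithmic factors, even for deciding whether the top correlation ever approaches a given smooth threshold. As a by-product, estimating the numerical radius of a matrix takes $\tilde\Theta(1/\epsilon)$ products, quadratically more than estimating its spectral norm.

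## 1 Introduction

Canonical correlation analysis extracts the directions along which two views of the same samples agree most. For data matrices $X\in\mathbb R^{d_x\times n}$, $Y\in\mathbb R^{d_y\times n}$ and ridge parameters $r_x,r_y>0$, let

$$C_{xy}=\tfrac1nXY^\top,\qquad C_{xx}=\tfrac1nXX^\top+r_xI,\qquad C_{yy}=\tfrac1nYY^\top+r_yI .$$

The $k$-CCA problem is

$$\max\ \operatorname{tr}(\Phi^\top C_{xy}\Psi)\quad\text{subject to}\quad \Phi^\top C_{xx}\Phi=\Psi^\top C_{yy}\Psi=I_k. \tag{1}$$

Its optimal value is the sum of the $k$ largest singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}$.

For fixed ridge parameters, accelerated solvers are available. Xu and Li (2021) showed that alternating least-squares with momentum at every other step (accALS) converges in $\tilde O(\rho^{-1/2})$ iterations, where $\rho$ is the relative gap below $\sigma_k$. Their last experiment shows that the ridge parameter changes this gap, and with it the speed of the solver. In applications the parameters are not given, and are usually chosen by solving (1) many times over a grid (González et al., 2008). For ridge regression this repetition can be avoided, because Krylov subspaces are invariant under shifts (Frommer and Maass, 1999). We ask whether the whole path of CCA can likewise be had for the price of one accelerated solve, and if not, what it costs.

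Let $r\in[r_0,\infty)^p$. For $p=2$ this means $r=(r_x,r_y)$, and for $p=1$ it means $r_x=r_y=r$. Write $f(r)$ for the optimal value of (1), and let $d=\max\{d_x,d_y\}$. We assume a known bound

$$\kappa\ \ge\ 1+\max\{\|X\|^2,\|Y\|^2\}/(nr_0),$$

which controls the condition numbers of $C_{xx}$ and $C_{yy}$ along the path.

The cost of an algorithm is the number of *products* of $X$, $X^\top$, $Y$ or $Y^\top$ with a vector. Arithmetic is exact. An *$\epsilon$-path* is a data structure that, for every $r$ and without further products, returns a feasible pair for (1) of value at least $(1-\epsilon)f(r)$. We measure the error in the objective because singular values may cross along the path, so no gap can be assumed.

We prove that an $\epsilon$-path costs $\tilde\Theta(k\sqrt\kappa\,\epsilon^{-(p+1)/2})$ products (Table 1). Thus a grid search can be improved by a polynomial factor. In the worst case, however, no use of warm starts, recycled subspaces or shared preconditioners removes the remaining factor $\epsilon^{-p/2}$ over a single solve. This factor is not caused by the size of the output: it persists when only one bit about the function $\sigma_1(r)$ is wanted.

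**Table 1:** Number of products. The notations $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

| | $p=1$ | $p=2$ |
|---|---|---|
| One value of $r$ (Allen-Zhu and Li, 2017) | $\tilde O(k\sqrt\kappa\,\epsilon^{-1/2})$ | $\tilde O(k\sqrt\kappa\,\epsilon^{-1/2})$ |
| Path, same solver on a grid of ratio $1+\epsilon$ | $\tilde O(k\sqrt\kappa\,\epsilon^{-3/2})$ | $\tilde O(k\sqrt\kappa\,\epsilon^{-5/2})$ |
| Path, Theorem 3.1 | $\tilde O(k\sqrt\kappa\,\epsilon^{-1})$ | $\tilde O(k\sqrt\kappa\,\epsilon^{-3/2})$ |
| Path, Theorem 4.1 | $\Omega(k\sqrt\kappa\,\epsilon^{-1})$ | $\Omega(k\sqrt\kappa\,\epsilon^{-3/2})$ |
| One bit, Theorem 5.1 | $\tilde\Omega(\sqrt\kappa\,\epsilon^{-1})$ | $\tilde\Omega(\sqrt\kappa\,\epsilon^{-3/2})$ |

Section 2 reviews earlier work. Section 3 gives the algorithm and its analysis. Sections 4 and 5 prove the two lower bounds, and Section 6 concludes.

## 2 Related Work

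Scalable CCA solvers include inexact alternating least-squares (Ge et al., 2016), its momentum version (Xu and Li, 2021), and shift-and-invert methods (Wang et al., 2016). Allen-Zhu and Li (2017) obtained the gap-free rate $\tilde O(k\sqrt{\kappa/\epsilon})$. All of these treat one value of $r$.

For optimization problems that depend concavely on one parameter, $O(\epsilon^{-1/2})$ solutions approximate the path (Giesen et al., 2012). This exponent goes back to the approximation of convex bodies by polytopes (Dudley, 1974), and our algorithm is a constructive form of Dudley's argument. Subspace methods for parameter-dependent eigenproblems (Sirković and Kressner, 2016) reuse eigenvectors across parameter values. The numerical range is classically computed by solving one Hermitian eigenproblem per angle (Johnson, 1978). We know of no earlier lower bound for general algorithms showing that a parametric eigenproblem needs polynomially many more products than a single instance.

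Lower bounds on products are known for one eigenproblem (Simchowitz et al., 2018) and for one linear system (Braverman et al., 2020; Dereziński et al., 2026). From Braverman et al. we take the idea of using a random matrix whose conditional law stays in a fixed family after adaptive queries. Our family is the Poisson kernel of Hua (1963), which also describes chaotic scattering (Brouwer, 1995). The tests in Section 5 alternate known and hidden unitaries, in the spirit of Forrelation (Aaronson and Ambainis, 2015). Their analysis uses an infinitesimal form of path coupling (Bubley and Dyer, 1997).

## 3 Proposed Algorithm and Analysis

### 3.1 Algorithm

For a pair $\mathcal S=(\Phi,\Psi)$ of matrices with $k$ independent columns each, the best value of (1) within their spans is

$$f_{\mathcal S}(r)=\big\|(\Phi^\top C_{xx}\Phi)^{-1/2}\,\Phi^\top C_{xy}\Psi\,(\Psi^\top C_{yy}\Psi)^{-1/2}\big\|_* ,$$

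where $\|\cdot\|_*$ is the nuclear norm. After $2k$ products, this value and a pair attaining it can be computed for any $r$ from $k\times k$ matrices. Clearly $f=\max_{\mathcal S}f_{\mathcal S}$.

We cover the parameter range by dyadic boxes and rescale each box to $s\in[1,2]^p$. Given an estimate $f_0$ of $f$ on the box, put

$$F_{\mathcal S}(s)=f_{\mathcal S}(s)/f_0+2|s|^2,\qquad F=\max_{\mathcal S}F_{\mathcal S}.$$

Lemma 3.3 shows that a solve at $s$ yields an affine minorant $\ell_{\mathcal S,s}$ of $F$. We place the solves on a regular grid in the variable $y=s+\nabla F(s)$, so that they accumulate where $F$ bends. The point $s$ belonging to a given $y$ is located by cutting planes. The subroutine $\mathrm{Solve}(s)$ returns a pair with $f_{\mathcal S}(s)\ge(1-\delta)f(s)$.

**Algorithm 1** pathCCA

1. **Input:** $X,Y,k,r_0,\kappa,\epsilon$. **Output:** a list $\mathcal L$ of pairs.
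2. Set $\delta=c\epsilon$ for a small constant $c$. Cover $[r_0,\kappa r_0/\delta]^p$ by dyadic boxes.
3. For each box, call Solve at its lower corner and let $f_0$ be the value found.
4. For each box and each $y$ in a grid of mesh at most $\sqrt\delta$ on $[-16,16]^p$, set $D=[1,2]^p$. Then repeat the following $\lceil5\log(1/\delta)\rceil$ times, or until $D$ is empty:
   - Let $s$ be the centroid of $D$, let $\mathcal S=\mathrm{Solve}(s)$, and add $\mathcal S$ to $\mathcal L$.
   - Replace $D$ by $\{s'\in D:\ \langle\nabla\ell_{\mathcal S,s}+s-y,\ s'-s\rangle<0\}$.
5. To answer a query $r$, use the pair in $\mathcal L$ that maximizes $f_{\mathcal S}(r)$.

We assume $C_{xy}\ne0$, since otherwise every feasible pair is optimal.

### 3.2 Analysis

**Notions and notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $ca\le b\le Ca$. Logarithms are natural.

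**Theorem 3.1** *With probability at least $0.99$, Algorithm 1 returns an $\epsilon$-path on $[r_0,\infty)^p$. It makes $O(\epsilon^{-p/2}\log^{p+1}(\kappa/\epsilon))$ calls to Solve and*

$$k\sqrt\kappa\,\epsilon^{-(p+1)/2}\,\log^{O(1)}(d\kappa/\epsilon)$$

*products.*

The proof uses two lemmas. The rate in the first is due to Allen-Zhu and Li (2017). We include a short derivation for our model.

**Lemma 3.2** *Solve can be implemented with success probability $0.99$ and $O(k\sqrt{\kappa/\delta}\,\log (2d)\log(\kappa/\delta))$ products.*

*Proof.* Let $\eta=\delta/3$. Chebyshev approximation of $t^{-1/2}$ on $[r_x,\kappa r_x]$ gives a polynomial $A_x$ in $C_{xx}$, of degree $O(\sqrt\kappa\log(\kappa/\eta))$, with $(1-\eta)C_{xx}^{-1/2}\preceq A_x\preceq C_{xx}^{-1/2}$. Define $A_y$ likewise. The singular values $\hat\sigma_i$ of $\hat C=A_xC_{xy}A_y$ are at least $(1-\eta)^2\sigma_i$.

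Apply $O(\eta^{-1/2}\log (2d))$ steps of block Krylov iteration to $\hat C$. With probability $0.99$ it returns orthonormal Ritz vectors $Z=(z_1,\dots,z_k)$ with $|\hat C^\top z_i|^2\ge\hat\sigma_i^2-\eta\hat\sigma_{k+1}^2$ (Musco and Musco, 2015, Theorem 1).

Let $Z'$ hold the top $k$ right singular vectors of $Z^\top\hat C$, and return $(\Phi,\Psi)=(A_xZ,A_yZ')$. Since $\Phi^\top C_{xx}\Phi\preceq I$ and $\Psi^\top C_{yy}\Psi\preceq I$, we get $f_{\mathcal S}\ge\|Z^\top\hat C\|_*\ge(1-\eta)^{5/2}f\ge(1-\delta)f$. □

**Lemma 3.3** *Suppose $f\le2f_0$ on a box. For every $\mathcal S$ and $s$ one can compute an affine function $\ell_{\mathcal S,s}$, of slope at most $14$, that equals $F_{\mathcal S}$ at $s$ and is at most $F_{\mathcal S}$ on the box.*

*Proof.* Choose bases of the two spans that are feasible at $s$ and satisfy $\Phi^\top C_{xy}\Psi=\Sigma\succeq0$. At $s+t$ the two constraint matrices become $I+t_1E_1$ and $I+t_2E_2$, where $t_1=t_2=t$ if $p=1$. Here $0\preceq E_i\preceq I$, and $t_iE_i$ has its spectrum in $[-\frac12,1]$.

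On that interval, $a(x)=(1+x)^{-1/2}-1$ satisfies $a(x)\ge-x/2$ and $|a(x)|\le|x|$. Hence

$$\begin{aligned}f_{\mathcal S}(s+t)&\ge\operatorname{tr}\big[(I+a(t_1E_1))\,\Sigma\,(I+a(t_2E_2))\big]\\&\ge\operatorname{tr}\Sigma-\tfrac{t_1}2\operatorname{tr}(E_1\Sigma)-\tfrac{t_2}2\operatorname{tr}(E_2\Sigma)-|t|^2\operatorname{tr}\Sigma .\end{aligned}$$

Divide by $f_0$ and add $2|s+t|^2$. Because $\operatorname{tr}\Sigma\le2f_0$, the quadratic term in $t$ is nonnegative and can be dropped. The remaining slope is at most $2+4|s|<14$. □

**Proof of Theorem 3.1.** There are $O(\log^p(\kappa/\epsilon))$ boxes, which gives the number of calls. We repeat each call logarithmically many times and keep the best pair, so that all calls succeed with probability $0.99$.

Each $f_{\mathcal S}$ decreases in $r$ and varies by a factor of at most $2$ on a box. Therefore $\frac12\le f/f_0\le2$. By Lemma 3.3, $F$ has a supporting affine minorant at every point, so it is convex.

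Let $\hat F\le F$ be the maximum of the computed minorants. For a function $H$ on the box, put

$$e_H(y)=\min_{s}\ H(s)+\tfrac12|s-y|^2 .$$

First let $y$ be a grid point. If $s'$ is discarded by the cut at $s$, then convexity of $\ell_{\mathcal S,s}+\frac12|\cdot-y|^2$ gives

$$\hat F(s')+\tfrac12|s'-y|^2\ \ge\ \ell_{\mathcal S,s}(s)+\tfrac12|s-y|^2\ \ge\ e_F(y)-2\delta .$$

A cut through the centroid keeps at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). The final $D$ thus has volume less than $\delta^p$, and every point of the box is within $\sqrt2\,\delta$ of a discarded point. The left side above is $O(1)$-Lipschitz in $s'$, so $e_{\hat F}(y)\ge e_F(y)-O(\delta)$.

Next write any $y\in[-16,16]^p$ as a convex combination $\sum\lambda_iy_i$ of the corners of its grid cell. The function $e_F$ is convex and $e_{\hat F}-\frac12|\cdot|^2$ is concave. Hence

$$(e_F-e_{\hat F})(y)\le\sum_i\lambda_i\Big[(e_F-e_{\hat F})(y_i)+\tfrac12|y_i-y|^2\Big]=O(\delta).$$

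Now take any $s$ and a subgradient $b$ of $F$ at $s$ with $|b|\le14$. For $y=s+b$ we have $e_F(y)=F(s)+\frac12|b|^2$ and $e_{\hat F}(y)\le\hat F(s)+\frac12|b|^2$. Thus $\hat F(s)\ge F(s)-O(\delta)$, and some listed pair has $f_{\mathcal S}(s)\ge(1-O(\delta))f(s)$.

Finally, for $r_x\ge\kappa r_0/\delta$ we have $I\preceq C_{xx}/r_x\preceq(1+\delta)I$. Lowering $r_x$ to $\kappa r_0/\delta$ therefore changes every ratio $f_{\mathcal S}/f$ by a factor $1+O(\delta)$. The same holds for $r_y$. □

**Remark 1** All boxes and grid points can be processed in parallel. The path therefore needs only $\tilde O(\sqrt{\kappa/\epsilon})$ passes over the data, with more vectors in each pass.

**Remark 2** The analysis uses only the guarantee $f_{\mathcal S}\ge(1-\delta)f$. Any solver providing it can be substituted, including stochastic ones.

## 4 A Matching Lower Bound

**Theorem 4.1** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for $p\in\{1,2\}$, $k\ge1$, $\kappa\ge8$, $\epsilon\le\epsilon_0$ and $r_0=1$. Every randomized algorithm that computes an $\epsilon$-path on $[1,2]^p$ with probability at least $2/3$ needs at least*

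$$c\,k\sqrt\kappa\,\epsilon^{-(p+1)/2}$$

*products in the worst case. This holds already for $n,d=O(k\sqrt\kappa\,\epsilon^{-(p+1)/2})$.*

We hide a small random unitary inside a large one, so that products reveal it slowly. We then build data whose path contains all of its columns.

**Notions and notations.** We identify $\mathbb C^m$ with $\mathbb R^{2m}$ when convenient. Let $W=(W_{ab})_{a,b=1,2}$ be unitary on $\mathbb C^m\oplus\mathbb C^{M-m}$. Its transfer function is

$$R_W(z)=W_{11}+zW_{12}(I-zW_{22})^{-1}W_{21}.$$

Eigenvectors of $W_{22}$ with unimodular eigenvalues span a reducing subspace of $W$ and can be removed. So $R_W(z)$ is rational with no pole in the closed unit disc, and $R_W:=R_W(1)$ is characterized by

$$R_Wx=y\iff W(x,\xi)=(y,\xi)\ \text{ for some }\xi. \tag{2}$$

In particular $R_W$ is unitary. If $W$ is Haar distributed, then so is $R_W$, by left invariance.

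For an $m\times m$ contraction $K$ and a unitary $H$, put

$$J_K=\begin{pmatrix}K&(I-KK^*)^{1/2}\\(I-K^*K)^{1/2}&-K^*\end{pmatrix},\qquad \phi_K(H,z)=R_{J_K(I\oplus H)}(z).$$

Let $\mu_K$ be the law of $\phi_K(H,1)$ for Haar $H$. Averaging over the phase of $H$ shows that $\mu_K$ has mean $K$.

**Lemma 4.2** *Let $W$ be Haar on $U(M)$ with $M\ge2m$. Suppose an algorithm, whose other information is independent of $W$, makes $t\le M/2$ adaptive products with $W$ or $W^*$. Given its view, $R_W$ has law $\mu_K$ for a contraction $K$ determined by the view, and*

$$\mathbb E\|K\|_F^2\le40\,mt/M .$$

*Proof.* We may assume that each query is a unit vector orthogonal to the subspace on which the answer is already known. By Haar invariance, conditionally on the view,

$$W=W_0+A_1HA_2^* .$$

Here $W_0$ is a known partial isometry of rank $t$. The matrices $A_1,A_2$ are known isometries onto the complements of its range and of its initial space, and $H$ is Haar on $U(M-t)$.

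Apply (2) to the unitary $\left(\begin{smallmatrix}W_0&A_1\\A_2^*&0\end{smallmatrix}\right)$, with its middle $M-m$ coordinates as $\xi$. This gives a known unitary $S$ on $\mathbb C^m\oplus\mathbb C^{M-t}$ such that

$$R_Wx=y\iff S(x,Hb)=(y,b)\ \text{ for some }b. \tag{3}$$

Put $K=S_{11}$. Unitaries with the same upper left block differ by unitary factors on the second summand, so $S=(I\oplus V_1)(J_K\oplus I)(I\oplus V_2)$. By (2) and (3), $R_W=\phi_K(R_{H'},1)$ with $H'=V_2HV_1$. Since $R_{H'}$ is Haar, the conditional law is $\mu_K$.

Thus $K$ is the conditional mean of $R_W$. It is a martingale in $t$ that starts at $0$. The next query reveals a relation $Hb=a$ between unit vectors, one chosen by the algorithm and the other uniform. The new $K$ is obtained from (3) with $ab^*$ in place of $H$:

$$K'=K+\frac{S_{12}\,ab^*S_{21}}{1-b^*S_{22}a}.$$

The numerator has mean squared Frobenius norm at most $m/(M-t)$. The denominator has modulus at least $\frac12$, except with probability at most $4/(M-t)$. In every case $K'-K$ has rank at most one and norm at most $2$. Hence $\mathbb E\|K'-K\|_F^2\le(4m+16)/(M-t)\le40m/M$. Summing over the queries proves the claim. □

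The next lemma encodes a slightly damped version of $R_W$ in a linear system of condition number $O(1/\gamma)$.

**Lemma 4.3** *Let $W$ be any unitary on $\mathbb C^m\oplus\mathbb C^{M-m}$.*

*(a) For $0\le z\le1$ and uniform $\theta$,*
$$\mathbb E_\theta\|R_W(e^{i\theta})-R_W(ze^{i\theta})\|_F^2\le(1-z)(M-m).$$

*(b) For $0<\gamma\le1$, let $\tilde R=R_W(\frac1{1+\gamma})$ and*
$$G(x,\xi,y)=\gamma^{-1}\big[W(\sqrt\gamma\,x,\ \xi)-(\sqrt\gamma\,y,\ (1+\gamma)\xi)\big].$$
*Then $\|G\|\le3/\gamma$. The kernel of $G$ is the graph of a contraction $T:x\mapsto(\xi,y)$ with $y=\tilde Rx$, and*
$$|G(x,\xi,y)|\ge\tfrac13|(\xi,y)-Tx| .$$

*Proof.* (a) Let $\beta_l=\|W_{22}^lW_{21}\|_F^2$. Since $W_{21}W_{21}^*=I-W_{22}W_{22}^*$, the sum $\sum_{l\ge0}\beta_l$ telescopes and is at most $M-m$. For $l\ge1$, the $l$-th Taylor coefficient of $R_W$ has squared Frobenius norm $\beta_{l-1}-\beta_l$. Now use Parseval's identity and $(1-z^l)^2\le l(1-z)$.

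(b) The norm bound is immediate. Solving $G=0$ for $\xi$ gives $y=\tilde Rx$. Comparing norms gives $|x|^2=|y|^2+(2+\gamma)|\xi|^2$, so $T$ is a contraction. By linearity it suffices to prove the last claim for $x=0$, where

$$\gamma|G(0,\xi,y)|\ \ge\ \sqrt{\gamma|y|^2+(1+\gamma)^2|\xi|^2}-|\xi|\ \ge\ \tfrac\gamma3|(\xi,y)| .\qquad\square$$

For Haar $W$ the phase can be absorbed into $W$, so (a) gives

$$\mathbb E\|R_W-\tilde R\|_F^2\le\gamma M. \tag{4}$$

The last lemma makes the ridge parameter select one of many blocks of variables. Define

$$g(t)=1+\frac{t(1+t)}{1+2t},\qquad \sigma_*(r)=\big(g(r_x)g(r_y)\big)^{-1/2}.$$

**Lemma 4.4** *Let $\mathcal Z=\mathcal Z_0\oplus\dots\oplus\mathcal Z_N$ be an orthogonal decomposition of a real Euclidean space, with projectors $\Pi_j$. Let $r^1,\dots,r^N\in[1,2]^p$, let $\kappa\ge8$, and let $B$ be a linear map defined on $\mathcal Z$ with $\|B\|^2\le\kappa/4$. Put*

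$$Q(r)=B^\top B+\sum_{j=1}^N|r-r^j|^2\,\Pi_j .$$

*There are data $(X,Y)$, with dimensions linear in those of $B$, that obey the bound $\kappa$ for $r_0=1$. Each product with them costs at most one product with $B$ or $B^\top$. For $r\in[1,2]^p$ they have the following properties.*

*(a) $\sigma_i(r)^{-2}-\sigma_*(r)^{-2}\asymp\lambda_i(Q(r))$ for $i\le\dim\mathcal Z$, where $\lambda_i$ is the $i$-th smallest eigenvalue.*

*(b) Each feasible $(\Phi,\Psi)$ determines, without knowledge of $B$, a $k$-dimensional subspace $\mathcal W\subseteq\mathcal Z$ such that*
$$\operatorname{tr}(\Phi^\top C_{xy}\Psi)\le\sum_{i=1}^k(\sigma_*^{-2}+c\nu_i)^{-1/2},$$
*where the $\nu_i$ are the eigenvalues of the compression of $Q(r)$ to $\mathcal W$.*

*Proof.* For $u=(u',u'')\in\mathcal Z^2$, write $w(u)=u'+u''$. The feature space of the first view is

$$\mathcal X=\{u:\ r_x^j\,\Pi_ju'=(1+r_x^j)\,\Pi_ju''\ \text{ for all }j\ge1\}.$$

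Define $\mathcal Y$ in the same way with $r_y^j$. In orthonormal coordinates on these spaces, set

$$X^\top u=\sqrt n\,\big(w(u),\,u'',\,0,\,Bw(u)\big),\qquad Y^\top v=\sqrt n\,\big(w(v),\,0,\,v'',\,0\big).$$

Both squared norms are at most $n(3+2\|B\|^2)\le n(\kappa-1)$. Also $u^\top C_{xy}v=\langle w(u),w(v)\rangle$.

Among the vectors $u$ with $w(u)=w$, the minimum of $u^\top C_{xx}u$ is $w^\top(D_x+B^\top B)w$, and the minimizer is linear in $w$. The matrix $D_x$ is scalar on each block. On $\mathcal Z_0$ it equals $g(r_x)$. On $\mathcal Z_j$ the splitting of $w$ is frozen at the optimal one for $r_x^j$, so $D_x$ equals the tangent line of $g$ at $r_x^j$, evaluated at $r_x$. The second view gives $D_y$ in the same way, without the term $B^\top B$.

Since $g''(t)=-2(1+2t)^{-3}$, we have, in the Loewner order,

$$D_y\asymp I,\qquad D_x-\sigma_*^{-2}D_y^{-1}\asymp\sum_j|r-r^j|^2\Pi_j. \tag{5}$$

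The largest squared correlation of $u$ with a vector of the second view is $w^\top D_y^{-1}w/(u^\top C_{xx}u)$. By the minimax principle, the $\sigma_i^{-2}$ are therefore the eigenvalues of the pencil $(D_x+B^\top B,\ D_y^{-1})$. Together with (5), this proves (a).

For (b), let $\mathcal W$ contain $w(\operatorname{span}\Phi)$. By the same principle, the inverse squared singular values of $\Phi^\top C_{xy}\Psi$ are at least the eigenvalues of this pencil on $\mathcal W$. Now apply (5). □

**Proof of Theorem 4.1.** Let $\Delta=C\sqrt\epsilon$ with $C$ large. Choose an even number $N\asymp\Delta^{-p}$ of points $r^j\in[1,2]^p$ at mutual distance at least $\Delta$. Put

$$m=Nk/2,\qquad\gamma=6\Delta/\sqrt\kappa,\qquad M=\lfloor10^{-4}m/\gamma\rfloor .$$

For small $\epsilon_0$ we have $M\ge2m$ and $M\asymp k\sqrt\kappa\,\epsilon^{-(p+1)/2}$.

Let $W$ be Haar on $U(M)$. Split the space $\mathbb C^m$ of the variable $x$ into real $k$-dimensional blocks $\mathcal Z_1,\dots,\mathcal Z_N$. Let $\mathcal Z_0$ be the space of $(\xi,y)$, and apply Lemma 4.4 with $B=\Delta G$. Each product with the data costs at most one product with $W$ or $W^*$.

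Let $\mathcal K_j$ be the graph of $T$ restricted to $\mathcal Z_j$. By Lemma 4.3(b), $Q(r^j)$ vanishes on $\mathcal K_j$, and

$$w^\top Q(r^j)w\ \ge\ \Delta^2\Big(|x-\Pi_jx|^2+\tfrac19|(\xi,y)-Tx|^2\Big)\ \ge\ c\Delta^2\operatorname{dist}(w,\mathcal K_j)^2 .$$

Thus $f(r^j)=k\sigma_*(r^j)$. By Lemma 4.4(b), an $\epsilon$-optimal pair at $r^j$ yields a subspace $\mathcal W_j$ whose principal angles with $\mathcal K_j$ satisfy $\sum_i\sin^2\theta_i=O(\epsilon k/\Delta^2)$.

Choose the contraction $\hat T_j:\mathcal Z_j\to\mathcal Z_0$ whose graph is closest to $\mathcal W_j$ in the Frobenius distance between projectors. Two contractions differ in Frobenius norm by at most twice this distance between their graphs. Hence $\|\hat T_j-T|_{\mathcal Z_j}\|_F^2=O(\epsilon k/\Delta^2)$.

Assemble the $y$-components of the $\hat T_j$ into one map, and project it onto the convex set of complex-linear contractions. Call the result $\hat R$. If the path is correct and $C$ is large, then $\|\hat R-\tilde R\|_F\le0.1\sqrt m$. By (4), $\|\tilde R-R_W\|_F\le0.1\sqrt m$ with probability at least $0.99$.

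So $\operatorname{Re}\operatorname{tr}(\hat R^*R_W)$ is at least $0.8m$ with probability at least $0.65$, and it is always at least $-m$. If the algorithm makes $t\le M/2$ products, Lemma 4.2 gives

$$0.17\,m\ \le\ \mathbb E\operatorname{Re}\operatorname{tr}(\hat R^*R_W)\ =\ \mathbb E\operatorname{Re}\operatorname{tr}(\hat R^*K)\ \le\ m\sqrt{40t/M}.$$

Therefore $t\ge cM$. □

**Remark 3** The proof uses the output only at the points $r^j$, where the relative gap is $\rho=\Omega(\epsilon)$. On this grid, restarting an accelerated solver from scratch at every point is optimal up to logarithmic factors.

## 5 A Lower Bound for One Bit

A user may want only a summary of the path, such as whether the top correlation ever becomes significant. The argument above says nothing about this. Indeed, linear summaries can be cheap: all diagonal entries of a unitary can be estimated to constant accuracy by applying it to logarithmically many random sign vectors. Nevertheless, the same exponent holds.

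**Theorem 5.1** *Let $p\in\{1,2\}$, $\kappa\ge8$, $\epsilon\le\epsilon_0$ and $r_0=1$. Every randomized algorithm that distinguishes, with probability at least $2/3$, between*

$$\max_{r\in[1,2]^p}\frac{\sigma_1(r)}{\sigma_*(r)}\ge1-\epsilon\qquad\text{and}\qquad\max_{r\in[1,2]^p}\frac{\sigma_1(r)}{\sigma_*(r)}\le1-4\epsilon$$

*needs at least $\sqrt\kappa\,\epsilon^{-(p+1)/2}/\log^{O(1)}(1/\epsilon)$ products in the worst case. This holds already for data of size polynomial in $\kappa/\epsilon$.*

**Corollary 5.2** *Let $A\in\mathbb C^{d\times d}$ with $\|A\|\le2$. Its numerical radius $\max_{|u|=1}|u^*Au|$ can be estimated within $\epsilon$, with probability $2/3$, from $O(\epsilon^{-1}\log(d/\epsilon))$ products with $A$ and $A^*$. Every such algorithm needs $\epsilon^{-1}/\log^{O(1)}(1/\epsilon)$ products, already for $d$ polynomial in $1/\epsilon$.*

### 5.1 Construction

Below, $o(1)$ refers to $\epsilon\to0$, uniformly in $\kappa$. Put

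$$\Delta=\sqrt\epsilon\log^2(1/\epsilon),\qquad N=\lfloor1/\Delta\rfloor^p,\qquad m=\lfloor N/\log^3N\rfloor,$$
$$L=\lceil3\log m\rceil,\qquad\gamma=\Delta/\sqrt\kappa,\qquad M=\lfloor m/(\gamma L^8)\rfloor .$$

Then $L\asymp\log(1/\epsilon)$ and $M\ge2m$. Let $r^1,\dots,r^N$ form a grid of mesh $\Delta$ in $[1,2]^p$.

Under the null law $\mathbb P_0$, the hidden matrices $W_1,\dots,W_{2L}\in U(M)$ and the public matrices $\Theta_{j,i}\in U(m)$, for $j\le N$ and $i\le2L$, are independent and Haar. Write $R_i=R_{W_i}$. *Test $j$* compares the endpoints of two chains:

$$a_j=R_L\Theta_{j,L}\cdots R_1\Theta_{j,1}e_1,\qquad a_j'=R_{2L}\Theta_{j,2L}\cdots R_{L+1}\Theta_{j,L+1}e_1 .$$

Under $\mathbb P_0$ these are independent uniform unit vectors.

Let $\varphi_a$ be the density of $\mathcal N(a,m^{-2}I_{2m})$, and let $\bar\varphi$ be its average over unit vectors $a$. The planted law $\mathbb P_j$ is defined by

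$$\frac{d\mathbb P_j}{d\mathbb P_0}=\int\frac{\varphi_{a_j}\,\varphi_{a_j'}}{\bar\varphi}. \tag{6}$$

Averaging (6) over either endpoint gives $1$. So the matrices with $i\le L$ keep their null law, and so do those with $i>L$. Under $\mathbb P_j$, the two endpoints are distributed as independent draws from the posterior of a uniform unit vector observed with this Gaussian noise. Hence $\mathbb E_j|a_j-a_j'|\le2\sqrt{2/m}$.

Let $G$ be the direct sum of the maps of Lemma 4.3(b) for $W_1,\dots,W_{2L}$. It acts on the space $\mathcal Z_0$ of triples $(x,\xi,y)$, where $x$ and $y$ have $2L$ blocks each.

Let $\mathcal Z_j$ be a copy of the space of pairs $(x,y)$ that are wired as in test $j$. This means that, for some $\alpha\in\mathbb C$,

$$x_i=\alpha\Theta_{j,i}e_1\ \ (i=1,\,L+1),\qquad x_i=\Theta_{j,i}y_{i-1}\ \ (\text{other }i),\qquad y_L=y_{2L}.$$

For $w=(x,\xi,y,w_1,\dots,w_N)$ in $\mathcal Z=\mathcal Z_0\oplus\dots\oplus\mathcal Z_N$, put

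$$Bw=\frac{\Delta}{\sqrt L}\Big(G(x,\xi,y),\ \ (x,y)-\sum_{j=1}^Nw_j\Big).$$

Then $\|B\|^2\le\Delta^2(9\gamma^{-2}+1+N)/L\le\kappa/8$. We use the data of Lemma 4.4. Each product with them costs at most one query to each $W_i$ or its adjoint.

### 5.2 Analysis

**Lemma 5.3** *Each of the following holds with probability $1-o(1)$.*

*(a) Under $\mathbb P_0$, we have $\lambda_1(Q(r))\ge c\epsilon L$ for all $r\in\mathbb R^p$.*

*(b) Under $\mathbb P_j$, some unit vector $w\in\mathcal Z_0\oplus\mathcal Z_j$ has $|Bw|^2\le C\epsilon/L$.*

*Proof.* Define $\tilde a_j,\tilde a_j'$ with the damped maps $\tilde R_i$ in place of $R_i$. By (4) and Markov's inequality, $\|R_i-\tilde R_i\|_F\le\sqrt m/L^3$ for all $i$, with $\mathbb P_0$-probability $1-o(1)$.

In an undamped chain, the vector entering $R_i$ is uniform and independent of the hidden matrices. By concentration on the sphere, $R_i-\tilde R_i$ maps it to a vector of norm at most $2L^{-3}$, except with probability $e^{-cm/L^6}$. Telescoping gives, with probability $1-o(1)$,

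$$|a_j-\tilde a_j|\le2L^{-2}\quad\text{and}\quad|a_j'-\tilde a_j'|\le2L^{-2}\qquad\text{for all }j .$$

Each of these two families of inequalities involves only one half of the matrices. They therefore hold with probability $1-o(1)$ under the planted laws too.

(a) With probability $1-o(1)$, all $j$ satisfy $|a_j-a_j'|\ge1$, and so $|\tilde a_j-\tilde a_j'|\ge\frac12$. Let $\tilde R=\bigoplus_i\tilde R_i$. Take $(x,y)\in\mathcal Z_j$ and put $e=|y-\tilde Rx|$.

Along either chain, each $y_i$ is within $\sqrt L\,e$ of $\alpha$ times the damped chain vector. Since $y_L=y_{2L}$, this forces $|\alpha|\le4\sqrt L\,e$. All $4L$ blocks then have norm at most $5\sqrt L\,e$, so

$$|(x,y)|\le10L\,|y-\tilde Rx|\qquad\text{on }\mathcal Z_j. \tag{7}$$

Now fix $r$ and $w\in\mathcal Z$. Let $r^j$ be the grid point nearest to $r$, and define $E\ge0$ by $w^\top Q(r)w=\Delta^2E^2/L$. Because $p\le2$, we have $\sum_{l\ne j}|r-r^l|^{-2}=O(L/\Delta^2)$. The Cauchy–Schwarz inequality then gives $\sum_{l\ne j}|w_l|=O(E)$.

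It follows that $|(x,y)-w_j|=O(E)$. Also $|(\xi,y)-Tx|\le3E$, by Lemma 4.3(b). Applying (7) to $w_j$ gives $|w_j|=O(LE)$, and hence $|w|=O(LE)$. Thus $\lambda_1(Q(r))\ge c\Delta^2/L^3\asymp\epsilon L$.

(b) With probability $1-o(1)$, $|\tilde a_j-\tilde a_j'|\le5L^{-2}$. Let $(x,\xi,y)\in\ker G$ follow the two damped chains of test $j$, with $\alpha=1$. Let $w_j$ be $(x,y)$ with $y_{2L}$ replaced by $y_L$, and set the other $w_l$ to zero. Then $|w|\ge1$ and $|Bw|^2\le25\Delta^2/L^5\asymp\epsilon/L$. □

It remains to show that the null and planted laws look alike. The next lemma says that a chain of partially known unitaries forgets its starting point. Its failure probability is exponentially small, which will let us handle adaptive queries by a union bound.

**Lemma 5.4** *There is an absolute constant $c_0>0$ such that the following holds for large $m$. Let $R_1,\dots,R_L\in U(m)$ be independent, with densities at most $e^{c_0m^2}$ with respect to Haar measure. Let $\Theta_1,\dots,\Theta_L$ be Haar and independent of each other and of the $R_i$. Let $h_\Theta$ be the average of $\varphi_a$ over the $R_i$, where $a=R_L\Theta_L\cdots R_1\Theta_1e_1$. Then*

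$$\Pr\nolimits_\Theta\big[\mathrm{TV}(h_\Theta,\bar\varphi)>\pi/m\big]\le e^{-m}.$$

*Proof.* Write $\bar R_i(z,y)=\mathbb E[R_i\mid R_iz=y]$. Start from unit vectors $x_0\perp v_0$, where orthogonality is complex, and define

$$z_i=\Theta_ix_{i-1},\qquad x_i=R_iz_i,\qquad v_i=\bar R_i(z_i,x_i)\,\Theta_iv_{i-1}.$$

Then $v_i\perp x_i$ and $|v_i|\le|v_{i-1}|$. We first show that $v_i$ contracts.

With probability at least $1-e^{-m}$, the density of $R_iz_i$ at $x_i$, relative to the uniform law, is at least $e^{-m}$. In that case the conditional law of $R_i:z_i^\perp\to x_i^\perp$ has density at most $e^{c_0m^2+m}$ with respect to Haar measure.

Let $\bar R$ be the mean of this restricted map. For Haar $H\in U(m-1)$, concentration on the unitary group gives $\mathbb E\,e^{\operatorname{Re}\operatorname{tr}(A^*H)}\le e^{C\|A\|_F^2/m}$ for every $A$ (Meckes, 2019, Chapter 5). Jensen's inequality with $A=\lambda\bar R$ yields

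$$\lambda\|\bar R\|_F^2\le c_0m^2+m+C\lambda^2\|\bar R\|_F^2/m .$$

Taking $\lambda=m/(2C)$ gives $\|\bar R\|_F^2\le4C(c_0m+1)$.

Given the past, $z_i$ and $x_i$, the direction $\omega$ of $\Theta_iv_{i-1}$ is uniform in $z_i^\perp$. Let $q=c_0m$. Since $\|\bar R\|\le1$, concentration on the sphere gives

$$(\mathbb E|\bar R\omega|^q)^{1/q}\le C(\|\bar R\|_F+\sqrt q)/\sqrt m\le\tfrac14$$

for small $c_0$. Each step therefore multiplies $\mathbb E|v_i|^q$ by at most $4^{-q}+e^{-m}\le3^{-q}$. So

$$\mathbb E|v_L|^q\le3^{-qL}. \tag{8}$$

Now fix $\Theta$ and a measurable set $\mathcal A$. The function $\chi(a)=\int_{\mathcal A}\varphi_a$ is smooth, with $|\nabla\chi|\le m$. Given the trajectory $x_0,\dots,x_L$, the $R_i$ are independent with means $\bar R_i(z_i,x_i)$. The derivative of $\mathbb E_R\,\chi(x_L)$ with respect to $x_0$, in the direction $v_0$, is therefore $\mathbb E_R\langle\nabla\chi(x_L),v_L\rangle$. Its modulus is at most $m\,\mathbb E_R|v_L|$.

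A uniform starting point $x'$ gives a uniform endpoint. Join $e_1$ to $x'$ by two quarter circles through a unit vector orthogonal to both. This curve has length $\pi$, and its velocity is everywhere complex-orthogonal to its position.

Integrating along the curve gives $\mathrm{TV}(h_\Theta,\bar\varphi)\le\pi mV$, where $V$ is the average of $\mathbb E_R|v_L|$ over $x'$ and over the curve. By (8) and Jensen's inequality, $\mathbb E V^q\le3^{-qL}$. Hence $\Pr[V>2^{-L}]\le(2/3)^{qL}\le e^{-m}$. Since $2^{-L}\le m^{-2}$, the lemma follows. □

**Lemma 5.5** *Suppose an algorithm knows all $\Theta_{j,i}$ and makes at most $M/L^5$ queries to each $W_i$ or its adjoint. Then its views under $\mathbb P_0$ and under $\frac1N\sum_{j=1}^N\mathbb P_j$ are at total variation distance $o(1)$.*

*Proof.* We work under $\mathbb P_0$. Each query constrains only one $W_i$, so these matrices remain independent given the view. By Lemma 4.2, $R_i$ has conditional law $\mu_{K_i}$, and $\sum_i\mathbb E\|K_i\|_F^2\le80m/L^4$. With probability $1-o(1)$, all $i$ satisfy $\|K_i\|_F^2\le m/L^3$.

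The $K_i$ may depend on the public matrices, so we round them to a fixed net. There is a set $\mathcal N$ of $e^{O(m^2L)}$ matrices $\hat K$, each with

$$\|\hat K\|\le1-m^{-50}\qquad\text{and}\qquad\|\hat K\|_F^2\le m/L^3,$$

such that every $K_i$ as above is within $2m^{-50}$ of some $\hat K\in\mathcal N$ in spectral norm.

*Rounding changes little.* Take $z=1-m^{-9}$. By Lemma 4.3(a), $\mathbb E_H\|\phi_K(H,1)-\phi_K(H,z)\|\le m^{-4}$ for every contraction $K$. Explicitly,

$$\phi_K(H,z)=K+z(I-KK^*)^{1/2}H(I+zK^*H)^{-1}(I-K^*K)^{1/2}.$$

The matrix square root is $\frac12$-Hölder, so

$$\|\phi_K(H,z)-\phi_{\hat K}(H,z)\|\le C\|K-\hat K\|^{1/2}(1-z)^{-2}=O(m^{-7}).$$

Thus $\mu_K$ and $\mu_{\hat K}$ can be coupled at expected distance at most $3m^{-4}$. Rounding then moves the smoothed endpoint law of any chain by $O(Lm^{-3})$ in total variation.

*The rounded laws have bounded densities.* For $\|\hat K\|<1$, the density of $\mu_{\hat K}$ is the Poisson kernel (Hua, 1963):

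$$\frac{\det(I-\hat K^*\hat K)^m}{|\det(I-\hat K^*R)|^{2m}}\ \le\ \prod_l\Big(\frac{1+s_l}{1-s_l}\Big)^m .$$

Here the $s_l$ are the singular values of $\hat K$, and the inequality follows from Weyl's majorization. For $\hat K\in\mathcal N$, the logarithm of this bound is $O(mL\sum_l s_l)=O(m^2/\sqrt L)$. So Lemma 5.4 applies.

*Most tests mix, whatever the algorithm does.* Fix a tuple in $\mathcal N^{2L}$. Call test $j$ *bad* for this tuple if the smoothed endpoint law of one of its two chains is more than $\pi/m$ from $\bar\varphi$. Different tests are bad independently, each with probability at most $2e^{-m}$.

Since $N\ge cmL^3$, the probability of more than $N/\sqrt L$ bad tests is at most

$$2^N(2e^{-m})^{N/\sqrt L}\le e^{-cm^2L^{5/2}}.$$

There are only $e^{O(m^2L^2)}$ tuples. With probability $1-o(1)$, every tuple therefore has at most $N/\sqrt L$ bad tests. This includes the tuple obtained by rounding the $K_i$.

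Finally, let $h_j,h_j'$ be the conditional means of $\varphi_{a_j},\varphi_{a_j'}$ given the view. If test $j$ is not bad, both are within $o(1)$ of $\bar\varphi$ in total variation. By (6), conditional independence and the Cauchy–Schwarz inequality, the likelihood ratio of the view under $\mathbb P_j$ is

$$\int\frac{h_jh_j'}{\bar\varphi}\ \ge\ \Big(\int\min\{h_j,h_j'\}\Big)^2\ =\ 1-o(1).$$

The likelihood ratio of the mixture is thus at least $1-o(1)$ with $\mathbb P_0$-probability $1-o(1)$. This proves the claim. □

**Proof of Theorem 5.1.** By Lemmas 4.4(a) and 5.3, the second alternative holds with probability $1-o(1)$ under $\mathbb P_0$. The first holds with probability $1-o(1)$ under each $\mathbb P_j$. A correct algorithm therefore distinguishes $\mathbb P_0$ from the mixture with advantage $\frac13-o(1)$. By Lemma 5.5 it makes more than

$$M/L^5=\sqrt\kappa\,\epsilon^{-(p+1)/2}/\log^{O(1)}(1/\epsilon)$$

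products. The data have $n,d=O(LM+NLm)$. □

**Proof of Corollary 5.2.** The numerical radius equals $\max_\theta\lambda_{\max}(H_\theta)$, where $H_\theta$ is the Hermitian part of $e^{-i\theta}A$. Restricting $\theta$ to a grid of mesh $c\sqrt\epsilon$ loses a factor of at most $\cos(c\sqrt\epsilon)$. Running the Lanczos method from a random start at each angle takes $O(\epsilon^{-1/2}\log(d/\epsilon))$ products per angle (Kuczyński and Woźniakowski, 1992). This gives the upper bound.

For the lower bound, use the construction above with $p=1$ and $\kappa=8$, so that $\|B\|\le1$. Let $\psi_\theta=(\cos\frac\theta2,\sin\frac\theta2)$. Let $A$ be the compression of

$$\begin{pmatrix}1&i\\i&-1\end{pmatrix}\otimes(I-B^\top B)$$

to the complexification of $(\mathbb R^2\otimes\mathcal Z_0)\oplus\bigoplus_j(\psi_{r^j}\otimes\mathcal Z_j)$. Then $H_\theta$ is the compression of the real matrix $(2\psi_\theta\psi_\theta^\top-I)\otimes(I-B^\top B)$.

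Write a real unit vector of this space as $u=\psi_\theta\otimes w+\psi_\theta^\perp\otimes w'$. Then

$$1-u^\top H_\theta u=|Bw|^2+2|w'|^2-|Bw'|^2\ \ge\ |Bw|^2+|w'|^2 .$$

We may assume $|\theta-\frac32|\le\pi$. For $j\ge1$, we then have $|\Pi_jw'|\ge|\sin\frac{\theta-r^j}2|\,|\Pi_jw|\ge\frac14|\theta-r^j|\,|\Pi_jw|$. Hence

$$1-u^\top H_\theta u\ \ge\ \tfrac1{32}\,w^\top Q(\theta)w+\tfrac12|w'|^2 .$$

Under $\mathbb P_0$, Lemma 5.3(a) shows that the numerical radius is at most $1-c\epsilon L$. Under $\mathbb P_j$, take $u=\psi_{r^j}\otimes w$ with $w$ from Lemma 5.3(b). This shows that the numerical radius is at least $1-C\epsilon/L$. Each product with $A$ or $A^*$ costs $O(1)$ queries to each $W_i$, so Lemma 5.5 completes the proof. □

## 6 Conclusion

With one ridge parameter, the regularization path of CCA costs about $\epsilon^{-1/2}$ accelerated solves, and with two it costs about $\epsilon^{-1}$. An adaptive choice of parameter values attains these counts. No algorithm that accesses the data by matrix-vector products can improve on them in the worst case by more than logarithmic factors. For $k=1$ this remains true when the answer is a single bit.

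We have not determined the logarithmic factors. Our lower bounds also do not cover solvers that sample individual data points, such as SVRG. The cost of the path in that model remains open.

## References

S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. In *STOC*, 2015.

Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. In *ICML*, 2017.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

P. W. Brouwer. Generalized circular ensemble of scattering matrices for a chaotic cavity with nonideal leads. *Physical Review B*, 51, 1995.

R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In *FOCS*, 1997.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

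R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

A. Frommer and P. Maass. Fast CG-based methods for Tikhonov–Phillips regularization. *SIAM Journal on Scientific Computing*, 20, 1999.

R. Ge, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. In *ICML*, 2016.

J. Giesen, S. Laue, J. K. Mueller, and S. Swiercy. Approximating concavely parameterized optimization problems. In *NIPS*, 2012.

I. González, S. Déjean, P. G. P. Martin, and A. Baccini. CCA: an R package to extend canonical correlation analysis. *Journal of Statistical Software*, 23, 2008.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

L. K. Hua. *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. American Mathematical Society, 1963.

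C. R. Johnson. Numerical determination of the field of values of a general complex matrix. *SIAM Journal on Numerical Analysis*, 15, 1978.

J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13, 1992.

E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In *NIPS*, 2015.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

P. Sirković and D. Kressner. Subspace acceleration for large-scale parameter-dependent Hermitian eigenproblems. *SIAM Journal on Matrix Analysis and Applications*, 37, 2016.

W. Wang, J. Wang, D. Garber, and N. Srebro. Efficient globally convergent stochastic optimization for canonical correlation analysis. In *NIPS*, 2016.

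Z. Xu and P. Li. On the faster alternating least-squares for CCA. In *AISTATS*, 2021.
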